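\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Goal}{\mathit{Goal}}
\newcommand{\st}{\mathit{st}}
\newcommand{\inn}{\mathit{in}}
\newcommand{\out}{\mathit{out}}
\newcommand{\cell}{\mathit{cell}}
\newcommand{\Ov}{\mathit{Ov}}
\newcommand{\future}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}

\title{Deadline Cutoffs and a Logarithmic Gap for Timed Systems with Conjunctive Guards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
How long does a network of $n$ identical timed automata with conjunctive guards need, under the best schedule, to bring \emph{all} of its processes to a goal? We show that in dense time, with invariants and any number of clocks, this time is either bounded independently of $n$ or $\Omega(\log n)$, and that one can decide which. The reason is a cutoff theorem. For every template with integer constants there is a computable $c$ such that, if $c^t$ processes can meet an integer deadline $t\geq 1$, then any number can. The exponential dependence on $t$ is necessary: a one-clock mutual exclusion protocol can serve exactly $2^{t-1}-1$ processes within time $t$. Variants of it need time $\Theta(n^{1/k})$, for each integer $k\geq1$. If all clock constraints are conjunctions of non-strict comparisons, the time is instead bounded or $\Omega(n)$. The same proof gives a computable cutoff for the existence of a time-divergent computation.
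\end{abstract}

\section{Introduction}

Processes that synchronize through conjunctive guards can obstruct each other, but they can never help each other. Spalazzi and Spegni \cite{SS14} use this fact to extend the cutoffs of Emerson and Kahlon \cite{EK00} to Parameterized Networks of Timed Automata (PNTA), and they find that clocks do not increase the cutoff. Their specifications place the index quantifier before the path quantifier, as in $\bigwedge_i E\future_{\leq t}\,\Goal(i)$. This formula says that each process can meet the deadline $t$ in some computation, possibly one in which nobody else moves.

A designer also wants to know whether one computation can serve everybody. The logic of \cite{SS14} expresses this by moving the index quantifier inside:
\[
 \phi_{\leq t}\;=\;E_{\mathit{fin}}\,\future_{\leq t}\,\textstyle\bigwedge_i \Goal(i).
\]
Their cutoff theorem does not apply to this formula, and its truth does depend on the size of the network. We ask how large a population can be served in time $t$, if not every population can.

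The main result of this work is the following. For each template $U$ with integer constants one can compute a number $c$ such that, for all integers $t\geq1$,
\[
 \forall n\geq 1\,.\;U^n\models\phi_{\leq t}
 \qquad\textit{iff}\qquad
 U^{c^t}\models\phi_{\leq t}.
\]
Hence a protocol that can serve $n$ processes in time $o(\log n)$ can serve them in constant time. No template has optimal service time $\Theta(\log\log n)$, or even $\Theta(\log n/\log\log n)$, however many clocks it uses.

There are three further contributions. First, the gap is exact. A template with five locations and one clock has service time $\Theta(\log n)$. It uses one strict inequality, whereas for conjunctions of non-strict comparisons the gap extends up to $\Omega(n)$. Second, one can decide in exponential space whether all populations can meet a given deadline, and whether they can meet some common deadline. Third, the existence of a time-divergent computation has a computable cutoff. This covers recurring deadlines, such as scheduling every process into its critical section at least once every $d$ time units.

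\section{Related Work}

\textbf{Cutoffs for Guarded Protocols.}
The cutoffs of \cite{EK00}, their timed versions \cite{SS14,SS20} and their refinements for fairness \cite{AJK16} concern deadlocks and properties of a fixed number of processes. Jacobs and Sakr \cite{JS18} consider the untimed property that all processes are in a target state together. They give cutoffs for disjunctive guards and describe the conjunctive case as hard.

\noindent\textbf{Timed Networks.}
For networks with rendezvous and a controller, safety is decidable with one clock per process \cite{AJ03} and undecidable with two \cite{ADM04}. Andr\'e et al.\ \cite{AEJK24,AJKS25} study timed networks with disjunctive guards, and \cite{AJKS25} decides global reachability properties. Those problems ask whether \emph{some} population can reach a configuration. Under disjunctive guards an extra process can copy an existing one, so enlarging the population costs no time. Bounding the time horizon is a known route to decidability for single timed automata \cite{ORW09}. We know of no earlier cutoff or gap theorem for common deadlines in dense-time conjunctive networks.

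\noindent\textbf{Sequential Flows.}
Colcombet, Fijalkow and Ohlmann \cite{CFO21} introduced the sequential flow problem and showed that its unboundedness is decidable; see also \cite{BCP16}. Gimbert, Mascle and Totzke \cite{GMT25} gave a polynomial-space algorithm and an explicit bound on finite flow values. Without clocks, our question is an instance of that problem. With dense clocks it is not directly one, because the order among the clocks of different processes holds an unbounded amount of information. Controlling this order is the main task here. We use \cite{GMT25} to make one constant computable and to obtain the space bound.

\noindent\textbf{Gap Theorems and Other Tools.}
Our gap resembles those known for local distributed algorithms \cite{NS95,CP19}, where a sufficiently fast solution can be made homogeneous and then runs in constant time. We also use a variant of clock regions \cite{AD94}, digitization \cite{HMP92}, and the density-increment style of argument from extremal combinatorics.

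\section{Parameterized Networks of Timed Automata}

A \emph{clock constraint} over a finite set $C$ of clocks is a Boolean combination of atoms $x\sim k$ and $x\sim y$, where $x,y\in C$, $k\in\mathbb N$ and ${\sim}\in\{<,\leq,=,\geq,>\}$. Rational constants can be made integral by changing the time unit.

\begin{definition}[\bf Template]
A template is a tuple $U=\langle S,\hat s,C,\tau,I\rangle$. Here $S$ is a finite set of locations and $\hat s\in S$ is initial. The map $I$ gives each location a clock constraint, its invariant, and the zero valuation satisfies $I(\hat s)$. The finite set $\tau$ consists of transitions $(s,g,\rho,G,s')$, with locations $s,s'$, a clock constraint $g$, a reset set $\rho\subseteq C$ and a \emph{guard} $G\subseteq S$.

The template is \emph{closed} if each of its clock constraints is a possibly empty conjunction of atoms using only $\leq$, $=$ and $\geq$.
\end{definition}

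\begin{definition}[\bf PNTA with Conjunctive Guards]
A configuration of $U^n$ gives each of $n\geq1$ processes a location and a valuation $C\to\mathbb R^{\geq0}$. Initially all processes are in $\hat s$ with all clocks zero. There are two kinds of step.
\begin{itemize}
\item A \emph{delay} adds some $d>0$ to all clocks. All invariants must hold throughout.
\item A \emph{discrete step} takes no time. One process, in location $s$ and satisfying $g$, takes a transition $(s,g,\rho,G,s')$. It resets $\rho$ and moves to $s'$, where $I(s')$ must hold. Every \emph{other} process must be in a location of $G$.
\end{itemize}
A \emph{path} is a sequence of steps, and its \emph{duration} is the sum of its delays. A \emph{computation} is a path from the initial configuration. It is \emph{time-divergent} if its duration is infinite.
\end{definition}

In \cite{SS14} it is also required that $I(\hat s)=\top$ and that every guard contain $\hat s$. Our upper bounds need neither condition, and our examples satisfy both. The following observation is the one behind \cite{EK00,SS14}.

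\begin{lemma}[\bf Deletion Lemma]\label{lem:del}
The restriction of a path to a nonempty set of processes is a path of the smaller network, with the same duration.
\end{lemma}
\begin{proof}
Guards and invariants are universal conditions on the processes, so they remain true when processes are removed. \qed
\end{proof}

\section{Deadline Formulae for PNTA}

Fix a set $\Goal\subseteq S$. A finite computation is \emph{successful} if all processes are in $\Goal$ in its last configuration. No time need be spent in that configuration.

\begin{definition}[\bf Deadlines, Capacity and Service Time]
For ${\sim}\in\{\leq,=\}$ and an integer $t\geq1$, write $U^n\models\phi_{\sim t}$ if $U^n$ has a successful computation of some duration $d\sim t$. The \emph{capacity} and the \emph{service time} are
\begin{align*}
N(t)&=\sup\{n: U^n\models\phi_{\leq t}\},\\
T(n)&=\inf\{d: U^n\text{ has a successful computation of duration }d\},
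\end{align*}
where $\sup\emptyset=0$ and $\inf\emptyset=\infty$. A number $m$ is a \emph{cutoff} for $\phi_{\sim t}$ if $U^m\models\phi_{\sim t}$ implies $U^n\models\phi_{\sim t}$ for all $n$.
\end{definition}

By Lemma~\ref{lem:del}, $T$ is nondecreasing, and any number above a cutoff is a cutoff. We state our results for one template. The next lemma transfers them to networks with several templates, in which a guard lists the allowed locations of each template, and to networks with a controller.

\begin{lemma}[\bf Single Template Lemma]
For each of the families $(U_1,\dots,U_h)^{(n,\dots,n)}$ and $(U_1,U_2)^{(1,n)}$, with a goal set for each template, one can construct a template $U$ and a goal set with the following property. For every $n\geq1$, the given network and $U^n$ have successful computations of the same durations, and one has a time-divergent computation iff the other has. If the given templates are closed, so is $U$.
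\end{lemma}
\begin{proof}
For the first family take the interleaving product of the templates. A guard $(G_1,\dots,G_h)$ becomes $G_1\times\dots\times G_h$. The moving process checks its own other components in its source location.

For the second, give each process a copy of $U_2$, a replica of $U_1$, a new clock $z$, and a mode. The modes are $\mathit{ready}$, which is initial, and $e_1,e_2$ for each transition $e$ of $U_1$. Modes other than $\mathit{ready}$ have the invariant $z=0$. A step of $U_2$ requires all processes to be ready, and reads the location of $U_1$ from the process's own replica. A transition $e$ of $U_1$ is simulated by
\[
\mathit{ready}\xrightarrow{\{\mathit{ready},\,e_1\}}e_1
\xrightarrow{\{e_1,\,e_2\}}e_2
\xrightarrow{\{e_2,\,\mathit{ready}\}}\mathit{ready},
\]
where the labels list the modes allowed for the other processes. The first step executes $e$ on the replica, checks that the process's own $U_2$-location is allowed by $e$, and resets $z$. Once one process begins this sequence, every process must complete it exactly once before time passes or any other step occurs. So the replicas agree whenever all processes are ready. The goal requires the mode $\mathit{ready}$ and goal locations in both components. \qed
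\end{proof}

\section{Cutoff Theorem for Deadline Formulae}

\begin{theorem}[\bf Deadline Cutoff Theorem]\label{th:cutoff}
From a template $U$ and a set $\Goal$ one can compute an integer $c\geq2$, at most doubly exponential in the size of $U$, such that for every integer $t\geq1$:
\begin{itemize}
\item $c^t$ is a cutoff for $\phi_{\leq t}$ and for $\phi_{=t}$;
\item if $U$ is closed, then $ct$ is a cutoff for both formulae.
\end{itemize}
\end{theorem}

\begin{corollary}[\bf Gap Theorem]\label{cor:gap}
Either $T$ is bounded by a finite constant, or $T(n)>\log_c n-1$ for all $n$. If $U$ is closed, then in the second case $T(n)>n/c-1$ for all $n$.
\end{corollary}
\begin{proof}
Suppose $T$ is not bounded. Then no deadline is met by all populations, so $N(t)<c^t$ for all $t\geq1$. If $T(n)$ is finite, take $t=\lfloor T(n)\rfloor+1$. Then $n\leq N(t)<c^t\leq c^{T(n)+1}$. The closed case is the same with $ct$ in place of $c^t$. \qed
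\end{proof}

It suffices to prove Theorem~\ref{th:cutoff} for $\phi_{=t}$. Indeed, form $U'$ by adding a location $f$ with invariant $\top$, and a transition with guard $\Goal\cup\{f\}$ from each goal location to $f$. The first such transition can occur only when all processes are in $\Goal$. All of them can then move to $f$ at once and wait. Thus $\phi_{\leq t}$ for $U$ is equivalent to $\phi_{=t}$ for $U'$ with goal $\{f\}$. This construction preserves closedness.

The proof has three steps. The first (\emph{Abstraction} and \emph{Link Lemmas}) describes one unit of time by an edge of a finite graph $\HH$. The second (\emph{Lifting Lemma}) shows that any number of processes can follow a walk in $\HH$. The third (\emph{Bounding Lemma}) extracts a walk of length $t$ from any computation of $c^t$ processes with duration $t$.

\subsection{One Unit of Time}

A \emph{round} is a path of duration exactly $1$, possibly with discrete steps at both ends. Within a round, time is measured from $0$ to $1$. The \emph{stamp} of a clock $x$ in a valuation $\nu$ is
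\[
\st(x)=\lceil\nu(x)\rceil-\nu(x)\in[0,1).
\]

A \emph{marking} of a process at the start of a round is a sequence of \emph{marks}
\[
0=\alpha(0)<\alpha(1)<\dots<\alpha(r)<\alpha(r+1)=1,\qquad r\leq2|C|,
\]
that contains all its initial stamps. Its \emph{layout} is the pair $(r,\inn)$, where $\inn:C\to\{0,\dots,r\}$ is given by $\st(x)=\alpha(\inn(x))$. The marking divides $[0,1]$ into \emph{cells}. Cell $2a$ is the point $\{\alpha(a)\}$, and cell $2a+1$ is the open interval $(\alpha(a),\alpha(a+1))$. The number of cells is at most
\[
R=4|C|+3.
\]
Different processes may have different marks even if they have the same layout.

Let $M$ be the largest constant of $U$, or $0$ if there is none. The \emph{class} of a valuation is the set of atoms $x\sim k$ with $0\leq k\leq M$, and $x\sim y$, that it satisfies. The \emph{local state} of a marked process is the tuple $q=(s,\kappa,p,\ell)$. Here $s$ is its location, $\kappa$ is its class, and $p=\cell(q)$ is the number of its cell containing the current time. For each clock $x$, the value $\ell(x)$ is the cell of the last reset of $x$ in this round, or $\bot$ if there has been none. Let $Q$ be the finite set of all such tuples.

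\begin{lemma}[\bf Abstraction Lemma]\label{lem:abs}
For each layout one can compute two kinds of edges on $Q$. \emph{Discrete edges} are labelled by guards and preserve the cell. \emph{Delay edges} lead to the next cell or stay in an odd cell, and none leaves cell $2r+2$. A process with this layout, in local state $q$ at time $\theta$, satisfies the following, if the other processes are disregarded.
\begin{enumerate}
\item It can take a transition with guard $G$ to local state $q'$ iff $q\to q'$ is a discrete edge labelled $G$.
\item Let $\theta'>\theta$ lie in the same cell or in the next one. It can wait until $\theta'$, arriving in $q'$, iff $q\to q'$ is a delay edge and $\theta'$ lies in $\cell(q')$.
\end{enumerate}
\end{lemma}
\begin{proof}
The class determines the truth of all clock constraints and the class after a reset. This gives the discrete edges.

Consider a delay from $\theta$ to $\theta'$. Comparisons between clocks do not change. A clock with $\ell(x)=\bot$ is an integer at a time in $(0,1]$ exactly at $\alpha(\inn(x))$ if $\inn(x)>0$, and exactly at $1$ otherwise. A clock already reset in this round becomes an integer again only at time $1$, and does so iff $\ell(x)=0$. The interval $(\theta,\theta')$ contains no mark, so no clock is an integer there. The class is therefore constant on this interval and determined by $q$. The clocks that are integers at $\theta'$ are determined by $q$, the layout and the cell of $\theta'$. Hence so are the class at $\theta'$ and the truth of the invariant during the delay. \qed
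\end{proof}

Fix a layout. An \emph{abstract run} of $m$ processes is a finite sequence of tuples in $Q^m$ with two kinds of step. Either all processes follow delay edges, or one follows a discrete edge labelled $G$ while the others stay put and have locations in $G$. Abstract runs can be restricted to subsets of processes, as in Lemma~\ref{lem:del}.

A round in which all processes have this layout yields an abstract run. To obtain it, split the delays at all marks of all processes, and once more between any two consecutive such times. Delays may also be split at any finite set of further times.

\begin{definition}[\bf Link]
For $u,v\in Q$, the \emph{transit cells} are the cells strictly between $\cell(u)$ and $\cell(v)$. Write $u\Rightarrow_m v$ if some abstract run leads from $(u,\dots,u)\in Q^m$ to $(v,\dots,v)$ and has, in each tuple, at most one process in a transit cell. We call $u\Rightarrow v$ a \emph{link} if $u\Rightarrow_m v$ for all $m\geq1$.
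\end{definition}

We use the following result \cite[Theorems 11, 16 and 21]{GMT25}. Let $V$ be a finite set with a source and a target. Let $A$ be a finite set of \emph{letters} $a:V\times V\to\{0,1,\omega\}$, which give capacity $0$ to edges entering the source or leaving the target. Say that $m$ tokens \emph{can be carried} if there are a word $a_1\cdots a_h$ over $A$ and $m$ walks of length $h$ from source to target, such that each edge $e$ is the $k$-th edge of at most $a_k(e)$ walks. If more than $|V|^{536|V|^{12}}$ tokens can be carried, then any number can. Whether any number can be carried is decidable in polynomial space.

\begin{lemma}[\bf Link Lemma]\label{lem:link}
Let $K=(|Q|+2)^{536(|Q|+2)^{12}}+1$. For every layout, $u\Rightarrow_K v$ implies $u\Rightarrow v$. The links can be computed in space polynomial in $|Q|$ and the size of $U$.
\end{lemma}
\begin{proof}
Let $B$ be the set of local states in transit cells, and let $V$ be $Q$ with a new source and a new target. Take the following letters, where unmentioned capacities are $0$.
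\begin{itemize}
\item One letter has capacity $\omega$ from the source to $u$. Another has capacity $\omega$ from $v$ to the target.
\item For a discrete edge $q\to q'$ labelled $G$, put $\omega$ on the loops at all states outside $B$ whose location is in $G$. Put $1$ on $(q,q')$, unless this edge already has $\omega$. If $q\notin B$, optionally put $1$ on the loop at one state of $B$ whose location is in $G$. Each choice gives a letter.
\item Put $\omega$ on all delay edges with both ends outside $B$. Put $1$ on a set of further delay edges, of which at most one starts in $B$ and at most one ends in $B$. Each choice gives a letter.
\end{itemize}
There are polynomially many letters. A word that carries tokens starts and ends with the first two letters, and uses them nowhere else. Every other letter either changes nothing or performs a step of an abstract run, with at most one token in $B$ before and after. Conversely, every such step is allowed by some letter. Hence $m$ tokens can be carried iff $u\Rightarrow_m v$, and the cited result applies. \qed
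\end{proof}

The mere existence of a suitable $K$ needs no citation, since the relations $\Rightarrow_m$ form a decreasing sequence of subsets of $Q\times Q$.

A \emph{shape} consists of a layout $(r,\inn)$ and local states $q_{\inn},q_{\out}$. The state $q_{\inn}$ has cell $0$ and $\ell\equiv\bot$. The state $q_{\out}$ has cell $2r+2$, and each of its values $\ell(x)$ is $\bot$ or an even cell. From these values define
\[
\out(x)=\begin{cases}
\inn(x)&\text{if }\ell(x)=\bot,\\
\ell(x)/2&\text{if }\ell(x)\in\{0,2,\dots,2r\},\\
0&\text{if }\ell(x)=2r+2.
\end{cases}
\]
A clock last reset at time $\theta<1$ has final stamp $\theta$, and one reset at time $1$ has final stamp $0$. So a process that ends the round in $q_{\out}$ has final stamps $\alpha(\out(x))$.

In a given round, the \emph{canonical marking} of a process consists of $0$, $1$, and its initial and final stamps. All last resets then occur at marks. So the layout and the first and last local states form a shape, which we call the shape of the process in that round.

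\begin{definition}[\bf Interface Graph]
An \emph{interface} is a tuple $(s,\kappa,\preceq,\Ov)$ of a location, a class, a total preorder on $C\cup\{0\}$, and a set $\Ov$ of pairs $(x,y)$ of clocks with $x\preceq y$.

A \emph{chain} for a shape is a sequence of links $q_{\inn}=u_0\Rightarrow\dots\Rightarrow u_h=q_{\out}$. Its \emph{pattern} is $P=\{\cell(u_0),\dots,\cell(u_h)\}$. Its \emph{entry interface} has the location and class of $q_{\inn}$ and, with $\inn(0)=0$,
\[
x\preceq y\iff\inn(x)\leq\inn(y),\qquad
(x,y)\in\Ov\iff P\cap[2\,\inn(x),2\,\inn(y)]\neq\emptyset .
\]
Its \emph{exit interface} is defined in the same way from $q_{\out}$ and $\out$.

The graph $\HH$ has the interfaces as vertices, and an edge from the entry interface to the exit interface of every chain. The \emph{initial interface} consists of $\hat s$, the class of the zero valuation, the preorder with one equivalence class, and $\Ov=C\times C$.
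\end{definition}

Intuitively, $(x,y)\in\Ov$ says that the intervals $[\st(x),\st(y)]$ of all processes have a common point. For the other pairs $x\preceq y$ these intervals are pairwise disjoint.

\subsection{From Walks to Computations}

Write $\st_i(x)$ for the stamps of process $i$, and set $\st_i(0)=0$. A configuration of $U^m$ \emph{realizes} the interface $(s,\kappa,\preceq,\Ov)$ if the following hold. Every process has location $s$ and class $\kappa$, and its stamps are ordered according to $\preceq$. Moreover, for all processes $i<j$ and clocks $x,y$,
\begin{equation}\label{eq:real}
\begin{array}{ll}
\st_i(x)<\st_j(y)&\text{if }(y,x)\notin\Ov,\\
\st_i(x)=\st_j(y)&\text{if }(y,x)\in\Ov\text{ and }x\preceq y,\\
\st_i(x)>\st_j(y)\quad&\text{if }(y,x)\in\Ov\text{ and }x\not\preceq y.
\end{array}
\end{equation}
These conditions determine the relative order of $0$ and all the stamps. The initial configuration realizes the initial interface.

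\begin{lemma}[\bf Lifting Lemma]\label{lem:lift}
Let $\iota\to\iota'$ be an edge of $\HH$ and let $m\geq1$. From every configuration of $U^m$ that realizes $\iota$, some round leads to a configuration that realizes $\iota'$.
\end{lemma}
\begin{proof}
Take a chain that gives the edge, with pattern $P$. For each link choose a witnessing abstract run of $m$ processes. If the link has transit cells, the processes pass through them one after another. Rename the processes in that run so that they pass in the order $1,\dots,m$. This does not change its first and last tuples, so the runs can be concatenated.

Give the delay steps positive durations with sum $1$. Every process visits every cell, and it is in an even cell for a single instant. Let $\alpha_i(a)$ be the time at which process $i$ is in cell $2a$. Then $0=\alpha_i(0)<\dots<\alpha_i(r+1)=1$, because no delay edge leaves the last cell. For $i<j$ and $0\leq a,b\leq r$ there are three cases.
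\begin{itemize}
\item Suppose $b\leq a$ and $P$ misses $[2b,2a]$. These cells are transit cells of one link, and $i$ passes through them before $j$. Cells change only in delays, so $\alpha_i(a)<\alpha_j(b)$.
\item Suppose $b\leq a$ and $P$ contains some $p\in[2b,2a]$. At some time $\theta$ all processes are in cell $p$, so $\alpha_j(b)\leq\theta\leq\alpha_i(a)$. If $a=b$, both inequalities are equalities. If $b<a$, at least one is strict.
\item Suppose $a<b$. The first two cases give $\alpha_i(a)\leq\alpha_j(a)<\alpha_j(b)$.
\end{itemize}
Thus the numbers $\alpha_i(\inn(x))$ satisfy (\ref{eq:real}) for $\iota$, and the numbers $\alpha_i(\out(x))$ satisfy it for $\iota'$.

In particular, the numbers $\alpha_i(\inn(x))\in[0,1)$ are ordered exactly like the stamps $\st_i(x)$ of the given configuration, and the same ones are zero. Choose an increasing bijection of $[0,1]$ that sends each $\alpha_i(\inn(x))$ to $\st_i(x)$, and apply it to all times of the run. This preserves the comparisons above and makes $\alpha_i$ a marking of process $i$ with the layout of the chain. By Lemma~\ref{lem:abs} and induction on the steps, the run is now a round of $U^m$ from the given configuration. Its final stamps are $\alpha_i(\out(x))$, so its last configuration realizes $\iota'$. \qed
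\end{proof}

\subsection{From Computations to Walks}

We do not try to find one group of processes that is ordered as in (\ref{eq:real}) throughout a given computation. Each link will be witnessed by its own group, and a counting argument will make the resulting chains fit together. This is why each round costs only a constant factor.

Let $\Sigma$ be the number of shapes, and put
\[
D=8R^2|Q|^2K,\qquad c=\Sigma\,(2R)^R\,D^{R+1}.
\]
A walk in $\HH$ is \emph{successful} if it leads from the initial interface to an interface whose location is in $\Goal$.

\begin{lemma}[\bf Bounding Lemma]\label{lem:bound}
If $U^{c^t}\models\phi_{=t}$, then $\HH$ has a successful walk with $t$ edges.
\end{lemma}
\begin{proof}
Divide a successful computation of duration $t$ into rounds $1,\dots,t$, and use canonical markings. Some set $X_0$ of at least $c^t/\Sigma^t$ processes has a common shape $\sigma_k$ in each round $k$.

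\smallskip\noindent\emph{Separating narrow cells from wide cells.}
For a round $k$, a cell number $p$ of $\sigma_k$ and a set $Y\subseteq X_0$, define the \emph{width}
\[
w_{k,p}(Y)=\max_{\theta\in[0,1]}\bigl|\{i\in Y:\theta\text{ lies in cell $p$ of process $i$ in round }k\}\bigr|.
\]
Start with $X=X_0$, $\lambda=1$, and no pair $(k,p)$ declared \emph{narrow}. Repeat the following as long as possible. Choose a pair $(k,p)$ that is not yet narrow and a set $Y\subseteq X$ such that
\[
|Y|\geq|X|/(2R)\qquad\text{and}\qquad w_{k,p}(Y)\leq D\lambda .
\]
Declare $(k,p)$ narrow, replace $X$ by $Y$, and replace $\lambda$ by $D\lambda$.

There are at most $Rt$ iterations. Call the remaining pairs \emph{wide}, and put $m=|X|$ and $L=D\lambda$. Widths do not increase on passing to subsets, so at the end:
\begin{enumerate}
\item[(N)] if $(k,p)$ is narrow, then $w_{k,p}(X)\leq\lambda$;
\item[(W)] if $(k,p)$ is wide, $Y\subseteq X$ and $|Y|\geq m/(2R)$, then $w_{k,p}(Y)>L$.
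\end{enumerate}
Since $\lambda\leq D^{Rt}$, we also have
\[
m\geq c^t\,\Sigma^{-t}(2R)^{-Rt}=D^{(R+1)t}\geq L.
\]
Restrict the computation to $X$. Let $P_k$ be the set of wide cells of round $k$.

\smallskip\noindent\emph{Finding a chain with pattern $P_k$.}
Fix a round $k$, with layout $(r,\inn)$. List the $rm$ inner marks $\alpha_i(a)$, for $i\in X$ and $1\leq a\leq r$, in nondecreasing order and with multiplicities. Let $\Theta_0$ consist of $0$, $1$ and every $L$-th entry of the list. A \emph{gap} is an open interval between consecutive points of $\Theta_0$. Each gap contains fewer than $L$ entries. Let $\Theta$ be $\Theta_0$ together with the midpoints of the gaps. As $m\geq L$,
\[
|\Theta|\leq2\,(rm/L+2)\leq 2Rm/L.
\]
In the abstract run of the round, choose one tuple at each time in $\Theta$ and call it a \emph{checkpoint}. At time $0$ choose the first tuple, and at time $1$ the last. We count three kinds of exceptional processes.
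\begin{enumerate}
\item \emph{Some narrow cell of the process meets $\Theta$.} By (N), the number of such processes is at most
\[
|\Theta|\,R\lambda\leq2R^2m/D\leq m/4 .
\]
\item \emph{Some wide cell of the process misses $\Theta$.} For $p\in P_k$, let $Y_p$ be the set of processes whose cell $p$ misses $\Theta$. Such a cell lies within a gap. It is not the whole gap, because it misses the midpoint. So one of its endpoints lies in the gap, and this endpoint is an inner mark of the process. Hence fewer than $L$ members of $Y_p$ have their cell $p$ in any one gap, and $w_{k,p}(Y_p)<L$. By (W), $|Y_p|<m/(2R)$. Altogether there are fewer than $m/2$ such processes.
\item \emph{At some two consecutive checkpoints, the process has a pair of local states that fewer than $KR\lambda$ processes of $X$ have there.} The number of such processes is at most
\[
|\Theta|\,|Q|^2KR\lambda\leq2R^2|Q|^2Km/D=m/4 .
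\]
\end{enumerate}
So some process is not exceptional. Let $u_0,\dots,u_h$ be its local states at the checkpoints. Then $u_0=q_{\inn}$ and $u_h=q_{\out}$. By items 1 and 2, the set of their cells is exactly $P_k$.

Let $u,v$ be consecutive in this sequence. By item 3, at least $KR\lambda$ processes go from $u$ to $v$ between the two checkpoints. If there are no transit cells, any $K$ of them witness $u\Rightarrow_K v$.

Otherwise all transit cells are narrow, since the cells of $u_0,\dots,u_h$ are nondecreasing and include every wide cell. For each of these processes, the union of its transit cells is an interval of time. By (N), no point lies in more than $R\lambda$ of the intervals. A finite family of intervals that covers each point at most $w$ times splits into $w$ families of pairwise disjoint intervals, as interval graphs are perfect \cite{Gol80}. Hence $K$ of the processes have pairwise disjoint transit intervals. Restricting the abstract run to them again gives $u\Rightarrow_K v$.

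By Lemma~\ref{lem:link}, $u_0\Rightarrow\dots\Rightarrow u_h$ is a chain for $\sigma_k$ with pattern $P_k$.

\smallskip\noindent\emph{Matching consecutive chains.}
We show that the exit interface of round $k$ equals the entry interface of round $k+1$. Their locations, classes and preorders agree, because both are those of any process of $X$ in the configuration between the rounds.

Let $x\preceq y$, and consider the intervals $J_i=[\st_i(x),\st_i(y)]$ for $i\in X$ in that configuration. As a subset of $[0,1]$, the interval $J_i$ has two descriptions. It is the union of the cells $2\,\out(x),\dots,2\,\out(y)$ of $i$ in round $k$. It is also the union of the cells $2\,\inn(x),\dots,2\,\inn(y)$ of $i$ in round $k+1$.

If a description uses only narrow cells, then by (N) every point lies in at most $R\lambda$ of the $J_i$. If it uses a wide cell, then by (W) with $Y=X$ some point lies in more than $L\geq R\lambda$ of them. So one description uses a wide cell iff the other does, and the two relations $\Ov$ agree.

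Finally, in round $1$ we have $\inn\equiv0$ and $0\in P_1$, so its entry interface is the initial one. The exit interface of round $t$ has a location in $\Goal$. \qed
\end{proof}

\begin{lemma}[\bf Closed Bounding Lemma]\label{lem:closed}
If $U$ is closed and $U^{ct}\models\phi_{=t}$, then $\HH$ has a successful walk with $t$ edges.
\end{lemma}
\begin{proof}
We digitize as in \cite{HMP92}. In a successful computation of duration $t$, replace the absolute time $\theta$ of every configuration by $\lfloor\theta\rfloor$. Keep the order of the steps and omit delays that become zero. Each clock value is a difference of two such times. Rounding down is monotone and commutes with integer shifts, so it preserves all true non-strict atoms. Invariants hold at both ends of each new delay, and hence throughout by convexity. We obtain a successful computation of duration $t$ whose discrete steps occur at integer times.

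Every canonical marking now has $r=0$. In each round take checkpoints at the start, at time $1/2$ and at the end. Consecutive checkpoints have no transit cells between them. Call a process exceptional if, at two consecutive checkpoints of some round, it has a pair of local states that fewer than $K$ processes have there. There are fewer than $2t|Q|^2K\leq ct$ exceptional processes.

By Lemma~\ref{lem:link}, any other process yields a chain with pattern $\{0,1,2\}$ in every round. All interfaces of these chains have a one-class preorder and $\Ov=C\times C$. They therefore match and form a successful walk. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:cutoff}]
Suppose that the network of the stated size satisfies $\phi_{=t}$. Lemma~\ref{lem:bound} or Lemma~\ref{lem:closed} gives a successful walk with $t$ edges. Applying Lemma~\ref{lem:lift} along it gives $U^n\models\phi_{=t}$ for every $n$. To cover $\phi_{\leq t}$ as well, take the larger of the constants for $U$ and $U'$.

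With constants written in binary, $|Q|$ and $\Sigma$ are at most exponential in the size of $U$. Since $\log K$ is polynomial in $|Q|$, the constant $c$ is at most doubly exponential. \qed
\end{proof}

\subsection{Infinite Schedules and Decidability}

Although the cutoff $c^t$ grows with $t$, one cutoff suffices for the question whether time can go on forever.

\begin{theorem}[\bf Perpetual Cutoff Theorem]\label{th:perp}
Let $g$ be the number of interfaces, and let $c$ be as in Lemma~\ref{lem:bound}. The following are equivalent:
\begin{enumerate}
\item every $U^n$ has a time-divergent computation;
\item $U^{c^g}$ has a computation of duration $g$;
\item a cycle of $\HH$ is reachable from the initial interface.
\end{enumerate}
The number $c^g$ is at most doubly exponential in the size of $U$.
\end{theorem}
\begin{proof}
Clearly (1) implies (2). Given (2), Lemma~\ref{lem:bound} with $\Goal=S$ yields a walk with $g$ edges. This walk repeats a vertex, which gives (3). Given (3), apply Lemma~\ref{lem:lift} along an infinite walk. Each edge adds one unit of time, which gives (1). Both $g$ and $\log c$ are at most exponential. \qed
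\end{proof}

For example, suppose every process must enter a location $\mathit{cs}$ at least once every $d$ time units. Add a clock $z$ that is reset on entry to $\mathit{cs}$, and add $z\leq d$ to every invariant. Theorem~\ref{th:perp} then gives a cutoff for the existence of such a schedule.

\begin{theorem}[\bf Decidability Theorem]
Given a template $U$ with integer constants in binary and a set $\Goal$, the following are decidable in \textsc{expspace}:
\begin{enumerate}
\item whether $U^n\models\phi_{\sim t}$ for all $n$, where ${\sim}\in\{\leq,=\}$ and the integer $t\geq1$ is given in binary;
\item whether the service time $T$ is bounded;
\item whether every $U^n$ has a time-divergent computation.
\end{enumerate}
\end{theorem}
\begin{proof}
There are exponentially many layouts, local states, shapes, patterns and interfaces. Lemma~\ref{lem:link} computes the links in exponential space. The existence of a chain with a given shape and pattern is then a reachability question, on pairs of a local state and a set of visited cells. So $\HH$ can be built in exponential space.

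By Lemmas~\ref{lem:lift} and~\ref{lem:bound}, problem (1) asks for a successful walk with $t$ edges in the graph of $U$ or of $U'$. This can be tested by repeated squaring of the Boolean adjacency matrix. The function $T$ is bounded iff all populations meet some common integer deadline, so (2) asks for any successful walk in the graph of $U'$. Problem (3) asks for a reachable cycle, by Theorem~\ref{th:perp}. \qed
\end{proof}

\section{Case Study}

We show that the Gap Theorem is exact by means of a mutual exclusion protocol $W$. It has one clock $x$ and the locations $\mathit{wait}$ (initial), $\mathit{room}$, $\mathit{door}$, $\mathit{cs}$ and $\mathit{done}$. All invariants are $\top$, and $\Goal=\{\mathit{done}\}$. The transitions are as follows.
\begin{center}
\begin{tabular}{c@{\qquad}l@{\qquad}l@{\qquad}l@{\qquad}l}
&\textit{Move}&\textit{Constraint}&\textit{Reset}&\textit{Guard}\\\hline
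(1)&$\mathit{wait}\to\mathit{wait}$&$x=1$&$x$&\\
(2)&$\mathit{wait}\to\mathit{room}$&$x=1$&&\\
(3)&$\mathit{room}\to\mathit{door}$&&$x$&\\
(4)&$\mathit{door}\to\mathit{wait}$&$x=0$&&nobody else in $\mathit{room}$\\
(5)&$\mathit{wait}\to\mathit{cs}$&$x=1$&$x$&nobody else in $\mathit{cs}$\\
(6)&$\mathit{cs}\to\mathit{done}$&$x>0$&&
\end{tabular}
\end{center}
Among the processes whose clocks reach $1$ together, only one can enter $\mathit{cs}$. The room lets the others split into two groups with different clock values. For $k\geq1$, let $W_k$ be the variant in which each process may enter the room at most $k-1$ times. The count is stored in its location and is ignored by the guards and the goal.

\begin{theorem}[\bf Exact Capacities]
For every integer $t\geq1$, the capacities of $W$ and $W_k$ are
\[
N_W(t)=2^{t-1}-1,\qquad N_{W_k}(t)=\sum_{j=1}^{k}\binom{t-1}{j}.
\]
Their service times are therefore $\Theta(\log n)$ and $\Theta(n^{1/k})$ respectively. For $W$, every cutoff for $\phi_{\leq t}$ is at least $2^{t-1}$.
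\end{theorem}
\begin{proof}
Let $\mathcal B$ be the set of binary words of length at most $t-2$. For $W_k$, keep only the words with at most $k-1$ ones. In each case $|\mathcal B|$ is the stated number, by the identity $\sum_{d=0}^{t-2}\binom{d}{j-1}=\binom{t-1}{j}$.

\smallskip\noindent\emph{Upper bound.}
Fix a successful computation of duration at most $t$. A process \emph{ticks} when it takes (1), (2) or (5). An \emph{exit time} is a time at which some process takes (4). Let $z^+$ be the first exit time strictly after $z$, when there is one.

Every process first ticks at time $1$. Suppose it ticks at time $z$ and later ticks again. If it takes (1) at $z$, its next tick is at $z+1$. If it takes (2), it takes (3) and (4) at a common time $\theta\geq z$, and its next tick is at $\theta+1$. It is in the room throughout $(z,\theta)$, so this interval contains no exit time. Hence $\theta=z$ or $\theta=z^+$.

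Every tick time is thus obtained from $1$ by a sequence of the maps
\[
f_0(z)=z+1,\qquad f_1(z)=z^++1,
\]
which do not depend on the process. Each use of $f_1$ requires a visit to the room, and $d$ maps give a time of at least $d+1$.

Every process spends positive time in $\mathit{cs}$, and does so alone. So the processes take (5) at pairwise distinct times, all smaller than $t$. Each such time is given by a word in $\mathcal B$. Hence there are at most $|\mathcal B|$ processes.

\smallskip\noindent\emph{Lower bound.}
The set $\mathcal B$ is closed under prefixes. Take one process for each $b=b_1\cdots b_d\in\mathcal B$, and put
\[
z(b)=1+d+\sum_{j=1}^d b_j2^{-j},\qquad z'(b)=z(b)+2^{-(d+1)}.
\]
The intervals $[z(b),z'(b)]$ are pairwise disjoint and end before $t$. For each $b\in\mathcal B$, schedule the following steps.
\begin{itemize}
\item At time $z(b)$, process $b$ takes (5). The processes whose names begin with $b0$ take (1), and those whose names begin with $b1$ take (2).
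\item At time $z'(b)$, process $b$ takes (6). All processes in the room take (3), and then they all take (4).
\end{itemize}
Since $z(b0)=z(b)+1$ and $z(b1)=z'(b)+1$, every tick occurs with $x=1$. Since the intervals are disjoint, all guards hold. So all $|\mathcal B|$ processes are in $\mathit{done}$ before time $t$.

The remaining claims follow by inverting the two capacity functions, and from the definition of a cutoff. \qed
\end{proof}

The only strict constraint in $W$ is $x>0$ in transition (6). By Corollary~\ref{cor:gap}, no closed template has service time $\Theta(\log n)$, or $\Theta(n^{1/k})$ with $k\geq2$.

\section{Conclusions}

Clocks leave the cutoffs of \cite{EK00} unchanged for specifications about a fixed number of processes \cite{SS14}. For a deadline common to all processes they matter greatly. There is a cutoff linear in the deadline for closed templates, and one exponential in the deadline for all templates. The exponential is needed already with one clock. As a result, the optimal service time of a conjunctive timed network is either bounded or at least logarithmic, and the two cases can be told apart effectively.

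We have not shown that the doubly exponential base $c$ or the \textsc{expspace} bound is optimal. We also leave open which growth rates occur besides the constant, logarithmic and $n^{1/k}$ rates found here.

\begin{thebibliography}{99}

\bibitem{ADM04}
P.A. Abdulla, J. Deneux, P. Mahata. Multi-clock timed networks. In \emph{LICS}, 2004.

\bibitem{AJ03}
P.A. Abdulla, B. Jonsson. Model checking of systems with many identical timed processes. \emph{Theoretical Computer Science} 290(1), 2003.

\bibitem{AD94}
R. Alur, D.L. Dill. A theory of timed automata. \emph{Theoretical Computer Science} 126(2), 1994.

\bibitem{AEJK24}
\'E. Andr\'e, P. Eichler, S. Jacobs, S.L. Karra. Parameterized verification of disjunctive timed networks. In \emph{VMCAI}, 2024. arXiv:2305.07295.

\bibitem{AJKS25}
\'E. Andr\'e, S. Jacobs, S.L. Karra, O. Sankur. Parameterized verification of timed networks with clock invariants. In \emph{FSTTCS}, 2025. arXiv:2408.05190.

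\bibitem{AJK16}
S. Au{\ss}erlechner, S. Jacobs, A. Khalimov. Tight cutoffs for guarded protocols with fairness. In \emph{VMCAI}, 2016. arXiv:1505.03273.

\bibitem{BCP16}
A. Blumensath, T. Colcombet, P. Parys. On a fragment of AMSO and tiling systems. In \emph{STACS}, 2016.

\bibitem{CP19}
Y.-J. Chang, S. Pettie. A time hierarchy theorem for the LOCAL model. \emph{SIAM Journal on Computing} 48(1), 2019.

\bibitem{CFO21}
T. Colcombet, N. Fijalkow, P. Ohlmann. Controlling a random population. \emph{Logical Methods in Computer Science} 17(4), 2021. arXiv:1911.01195.

\bibitem{EK00}
E.A. Emerson, V. Kahlon. Reducing model checking of the many to the few. In \emph{CADE}, 2000.

\bibitem{GMT25}
H. Gimbert, C. Mascle, P. Totzke. Optimal sequential flows. arXiv:2511.13806, 2025.

\bibitem{Gol80}
M.C. Golumbic. \emph{Algorithmic Graph Theory and Perfect Graphs}. Academic Press, 1980.

\bibitem{HMP92}
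T.A. Henzinger, Z. Manna, A. Pnueli. What good are digital clocks? In \emph{ICALP}, 1992.

\bibitem{JS18}
S. Jacobs, M. Sakr. Analyzing guarded protocols: better cutoffs, more systems, more expressivity. In \emph{VMCAI}, 2018. arXiv:1707.01369.

\bibitem{NS95}
M. Naor, L. Stockmeyer. What can be computed locally? \emph{SIAM Journal on Computing} 24(6), 1995.

\bibitem{ORW09}
J. Ouaknine, A. Rabinovich, J. Worrell. Time-bounded verification. In \emph{CONCUR}, 2009.

\bibitem{SS14}
L. Spalazzi, F. Spegni. Parameterized model-checking of timed systems with conjunctive guards. In \emph{VSTTE}, 2014. Extended version: arXiv:1407.7305.

\bibitem{SS20}
L. Spalazzi, F. Spegni. Parameterized model checking of networks of timed automata with Boolean guards. \emph{Theoretical Computer Science} 813, 2020.

\end{thebibliography}
\end{document}
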